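# Simultaneous extension of compactly differentiable functionals and the von Mises method

Claude

*Autonomous unpublished manuscript*

A functional given on a subset of a Banach space, and compactly (Hadamard) differentiable along that subset at a point, can be extended to the whole space so as to remain differentiable at that point. We ask when one extension will serve for all points at once. For differentiation in a separable space, or tangentially to a separable subspace, we give necessary and sufficient conditions, valid for arbitrary subsets and Banach-valued maps. A uniform version of the conditions is sufficient without separability. For real functionals we obtain corresponding theorems on Lipschitz extensions, with or without continuous compact differentiability. The known criterion for the Fréchet derivative, that the derivative be of the first Baire class, turns out to be insufficient in every infinite-dimensional Banach space. As applications we settle a point left open by Gill about the map $(x,y)\mapsto\int x\,dy$, and construct one functional which is (tangentially) compactly differentiable and efficient for the centre of symmetry at every positive symmetric density whose score has bounded variation.

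*Key Words and Phrases:* compact differentiation, Hadamard differentiation, Whitney extension theorem, von Mises method, adaptive estimation.

*Mathematics classification:* Primary: 46G05, 62G20. Secondary: 54C20, 62G05.

## 1. Introduction

A statistical functional is seldom given on a whole vector space. It is given on distribution functions, or on functions of bounded variation, or only on the members of a model. GILL (1987, Lemma 1) observes that a functional which is compactly differentiable along its domain $E$ at a point stays so if the rest of the space is filled in with the tangent plane at that point. This extension depends on the point. After applying the device to $\int x\,dy$ in his Lemma 3, he warns that he has not produced one extension which works at all points. Our question is when such an extension exists.

As long as the data lie in $E$, the δ-method can do without an answer. Matters are different when $E$ is a model, the functional is a parameter, and the empirical distribution lies outside $E$. An extension which depends on the true distribution is then useless. One which does not is an estimator. It is Fisher consistent, it has the prescribed influence curve, and it can be bootstrapped. The same distinction arises in Gill's proposal, in his Section 3, to extend score functions smoothly from continuous to discrete points.

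For the Fréchet derivative the subject goes back to WHITNEY (1934). AVERSA, LACZKOVICH & PREISS (1985) proved that a differentiable function on a closed subset of $\mathbb R^n$ extends, with its derivative, if and only if that derivative is of the first Baire class. The closest work to ours is KOC & KOLÁŘ (2017), who show that first class Fréchet derivatives can be preserved on closed subsets of any normed space. Their results on preserving Lipschitz continuity and strict differentiability require a finite-dimensional domain. The smooth extension theorems of JIMÉNEZ-SEVILLA & SÁNCHEZ-GONZÁLEZ (2013) and AZAGRA, LE GRUYER & MUDARRA (2018) also concern the Fréchet derivative, and need smoothness of the space which $C[0,1]$ lacks. We know of no corresponding theorem for the compact derivative.

The classical constructions copy the value at $z$ from a nearly nearest point of $E$. If $z$ approaches $x$ along a convergent sequence of directions, these nearest points approach $x$ along directions which are merely bounded, and compact differentiability gives no expansion along those. The obstacle is real. In every infinite-dimensional Banach space we exhibit a Lipschitz function on a compact set, with compact derivative zero at every point, which has no extension differentiable at all points of the set.

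Theorem 1 identifies the missing condition. It is an inequality between pairs of points, like Whitney's, but it also involves a free direction. To construct the extension we attach a small cone of directions to each point at which a derivative is prescribed, and let the cones compete for each point $z$. Theorem 2 treats Lipschitz real functionals, including the continuous compact differentiability under which Gill proves strong consistency of the bootstrap. For closed sets in separable spaces, the extensions can be made differentiable everywhere. Section 3 answers the question about $\int x\,dy$ affirmatively, and Section 4 constructs estimators.

For full differentiability in a non-separable space we prove only that our conditions are sufficient. Our estimators show what the von Mises method can reach, and are not offered as practical procedures.

## 2. Extension with preservation of compact derivatives

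### 2.1. One point or all points?

Let $B_1,B_2$ be Banach spaces, let $\emptyset\ne A\subset E\subset B_1$, and let $\phi:E\to B_2$. Values are prescribed on $E$ and derivatives on $A$. For each $x\in A$ we are given a closed subspace $H_x\subset B_1$ and a continuous linear map $L_x:H_x\to B_2$. Throughout, $t$ and $t_n$ are positive.

DEFINITION 1. The map $\phi$ is *differentiable along $E$* at $x\in A$ if
$$t_n^{-1}\{\phi(x+t_nh_n)-\phi(x)\}\to L_xh \tag{1}$$
whenever $t_n\to0$, $h_n\to h\in H_x$ and $x+t_nh_n\in E$. A *simultaneous extension* is a map $\Phi:B_1\to B_2$ which equals $\phi$ on $E$ and is differentiable along $B_1$ at every $x\in A$, with these same $L_x$.

Thus $\Phi$ is to be compactly differentiable at each $x\in A$, tangentially to $H_x$.

The case $h=0$ of (1) shows that $\|\phi(y)-\phi(x)\|/\|y-x\|$ is bounded as $y\to x$ in $E$. Indeed, if it exceeded $n^2$ at points $y_n$ with $\|y_n-x\|\le n^{-2}$, we could take $t_n=n\|y_n-x\|$. In particular $\phi$ is continuous at $x$. So if (1) holds throughout $A$, the sets
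$$S_j(\phi)=\{x\in A:\ \|\phi(z)-\phi(x)\|\le j\|z-x\|\text{ for all }z\in E\text{ with }\|z-x\|<2/j\} \tag{2}$$
are relatively closed and increase to $A$.

We need a way to compare directions at different points.

DEFINITION 2. A *frame* is a normed space $(V,|\cdot|)$ together with linear maps $J_x:V\to B_1$, $x\in A$, such that $\|J_x\|\le1$, the map $x\mapsto J_x$ is continuous in operator norm, and $H_x$ is the closure of $J_xV$. The frame is *compact* if every $J_x$ is a compact operator.

There are three main cases.

(a) Any fixed separable $H$ has the compact frame $V=\ell^1$, $Jv=\sum v_je_j/j$, where $(e_j)$ is dense in the unit ball of $H$.

(b) Let $A$ consist of distribution functions in $D(\overline{\mathbb R})$, with the supremum norm. Gill's tangent space at $F$ consists of the functions which jump only where $F$ does. It has the compact frame $V=C^1[0,1]$, $J_Fv=v\circ\frac12(F+F_0)$, where $F_0$ is a continuous, strictly increasing distribution function.

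(c) The whole of $D(\overline{\mathbb R})$ has the non-compact frame given by inclusion of the functions of bounded variation, normed by $|v|=\|v\|+\int|dv|$.

DEFINITION 3. A map $f$ from $A$ to a normed space is of the *first class* if, for every $\epsilon>0$, $A$ is a union of relatively closed sets $D_1,D_2,\dots$ such that each point of $D_i$ has a neighbourhood $U$ with $\operatorname{diam}f(U\cap D_i)\le\epsilon$.

This is a standard reformulation of being a pointwise limit of continuous maps, but we use only the definition. The following consequence is the ε–δ property of LEE, TANG & ZHAO (2001).

LEMMA 1. *If $f$ is of the first class and $\epsilon>0$, there is a function $\gamma:A\to(0,\infty)$ such that $\|x-y\|<\min\{\gamma(x),\gamma(y)\}$ implies $\|f(x)-f(y)\|\le\epsilon$.*

PROOF. Let $i$ be the first index with $x\in D_i$. Choose $\gamma(x)$ so that the open ball $U$ of this radius about $x$ misses $D_1,\dots,D_{i-1}$ and has $\operatorname{diam}f(U\cap D_i)\le\epsilon$. Two points lying in each other's balls have the same first index. □

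### 2.2. The extension theorem

Fix a frame. Write $T_x=L_xJ_x$ and
$$R_C(x,y,v)=\|\phi(y)-\phi(x)-T_xv\|-C\|y-x-J_xv\|.$$

THEOREM 1 (SIMULTANEOUS EXTENSION). *The following conditions together are sufficient for the existence of a simultaneous extension. If the frame is compact they are also necessary.*

**(D)** *$\phi$ is differentiable along $E$ at every $x\in A$.*

**(F)** *$x\mapsto T_x$ is of the first class for the operator norm.*

**(W)** *$A$ is a union of relatively closed sets $A_1,A_2,\dots$, and there are constants $C_k\ge1$, such that for every $k$ and $x\in A_k$*
$$\|L_x\|\le C_k, \tag{3}$$
$$\sup\{R_{C_k}(x,y,v):\ y\in A_k,\ \|y-x\|\le1/C_k,\ |v|\le t\}=o(t)\quad\text{as }t\to0. \tag{4}$$

No uniformity in $x$ is required in (4), and $E$ and $A$ are arbitrary sets.

PROOF OF NECESSITY. Let $\Phi$ be a simultaneous extension. Then (D) holds. Take $C_k=k$ and $A_k=S_k(\Phi)$, defined by (2) with $B_1$ in place of $E$. Then (3) holds. For $x,y$ as in (4) and $|v|<1/k$, we have
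$$\|\phi(y)-\Phi(x+J_xv)\|\le k\|y-x-J_xv\|.$$
Consequently
$$R_k(x,y,v)\le\|\Phi(x+J_xv)-\Phi(x)-T_xv\|. \tag{5}$$
Since $J_x$ is compact, the right side is $o(t)$ uniformly over $|v|\le t$. This proves (W).

For (F), fix $\epsilon>0$. Let $G_m$ be the set of $x\in A$ such that
$$\|t^{-1}\{\Phi(x+th)-\Phi(x)\}-T_xv\|\le\epsilon\quad\text{whenever }t\le1/m,\ |v|\le1,\ \|h-J_xv\|\le1/m.$$
By compactness of $J_x$, these sets increase to $A$. Given $x\in A$ and $m$, choose $M\ge m$ with $x\in G_M$. For $y\in G_m$ and $|v|\le 1$, write
$$y+J_yv/M=x+h/M,\qquad h=J_yv+M(y-x).$$
If $y$ is near $x$, then $\|h-J_xv\|\le1/M$ for all such $v$. Comparing the expansions of $\Phi$ at $x$ and at $y$, we obtain
$$\|T_y-T_x\|\le2\epsilon+M\|\phi(y)-\phi(x)\|\le3\epsilon$$
for all $y\in G_m$ in some open neighbourhood $U$ of $x$.

The same holds with $x$ replaced by any $x'\in U\cap A\cap\overline{G_m}$. Using a point of $G_m\cap U$ close to $x'$, we find $\|T_{x'}-T_x\|\le6\epsilon$. So the sets $A\cap\overline{G_m}$ satisfy Definition 3 with $12\epsilon$. □

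We now prepare the construction, assuming (F) and (W). For $y\in A$ let $k(y)$ be the first index with $y\in A_k$. Put $C(y)=C_{k(y)}$, and let $\rho_y(t)$ be the supremum in (4) at the point $y$ for this index.

By Lemma 1 there are positive functions $\gamma_1\ge\gamma_2\ge\cdots$ on $A$ such that
$$\|x-y\|<\min\{\gamma_m(x),\gamma_m(y)\}\ \Longrightarrow\ \|T_x-T_y\|\le1/m. \tag{6}$$
We also require $\gamma_m(y)$ to be at most $1/C(y)$, and at most the distance from $y$ to $\bigcup_{k<k(y)}A_k$. The premise of (6) then implies $k(x)=k(y)$ as well. Choose $\delta_m(y)>0$ such that
$$\delta_m(y)\le\frac{\gamma_m(y)^2}{mC(y)},\qquad \rho_y(t)\le\frac t{m^2}\quad\text{for }t\le m\delta_m(y). \tag{7}$$

Call $(y,v,m)\in A\times V\times\mathbb N$ *admissible* if $|v|\le\delta_m(y)$. Its *location* and its *value* are
$$\xi=y+J_yv,\qquad b=\phi(y)+T_yv.$$
Note that $|v|\le1/m$, so that $|v|^2\le|v|/m$.

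LEMMA 2. *Let $x\in A$ and $t_n\to0$. Let $(y_n,v_n,m_n)$ be admissible, with $\xi_n-x=O(t_n)$ and $|v_n|/m_n=O(t_n)$.*

(i) *If $|v_n|=o(t_n)$, then $b_n=\phi(y_n)+o(t_n)$.*

(ii) *If $t_n=O(|v_n|)$, then $y_n\to x$ and $\|T_{y_n}-T_x\|\le1/m_n+o(1)$.*

(iii) *If $t_n=O(|v_n|)$ and $m_n\to\infty$, then for every $u\in V$*
$$\|b_n-\phi(x)-t_nT_xu\|\le C(x)\|\xi_n-x-t_nJ_xu\|+|v_n|/m_n+o(t_n).$$

PROOF. (i) We must show that $C(y_n)|v_n|=o(t_n)$. For those $n$ with $k(y_n)\le k(x)$, the factors $C(y_n)$ are bounded. For the others, (7) gives
$$C(y_n)|v_n|\le\gamma_{m_n}(y_n)^2\le\|y_n-x\|^2=O(t_n^2).$$

(ii) Here $v_n\to0$ and $\|y_n-x\|=O(|v_n|)$, whereas $\gamma_{m_n}(y_n)\ge|v_n|^{1/2}$. So for each fixed $M$, the premise of (6) eventually holds for $x,y_n$ with $m=\min(m_n,M)$. This proves (ii). It also shows that eventually $k(y_n)=k(x)$ and $\|y_n-x\|\le1/C(x)$.

(iii) We use (W) at the moving point $y_n$, looking back at $x$. Eventually $|v_n-t_nu|\le m_n|v_n|$. Hence by (7)
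$$R_{C(x)}(y_n,x,v_n-t_nu)\le\rho_{y_n}(m_n|v_n|)\le|v_n|/m_n.$$
Written out, this is the assertion with $T_{y_n}u$ and $J_{y_n}u$ in place of $T_xu$ and $J_xu$. By (ii), the replacement costs $o(t_n)$. □

PROOF OF SUFFICIENCY. Put $\Phi=\phi$ on $E$. For $z\in\overline E\setminus E$ let
$$\eta(z)=\inf_{r>0}\operatorname{diam}\{\phi(y):y\in E,\ \|y-z\|<r\}.$$
If $\eta(z)$ is finite, choose $\Phi(z)$ so that
$$\limsup_{E\ni y\to z}\|\phi(y)-\Phi(z)\|\le2\eta(z).$$
When $\eta(z)=0$ the limit of $\phi$ will do, and otherwise any value of $\phi$ close enough to $z$. If $\eta(z)$ is infinite put $\Phi(z)=0$.

For $z\notin\overline E$, define the *cost* of an admissible triple to be
$$|v|/m+\|z-\xi\|.$$
This is at least $|v|^2+(\operatorname{dist}(z,E)-|v|)^+$, so its infimum $c(z)$ is positive. Let $\Phi(z)$ be the value of any triple of cost less than $2c(z)$.

Now let $x\in A$ and $z_n=x+t_nh_n$, with $t_n\to0$ and $h_n\to h\in H_x$. We must show that
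$$\Phi(z_n)=\phi(x)+t_nL_xh+o(t_n), \tag{8}$$
and we may pass to subsequences. By (D), $\phi(y)$ has the expansion (8) uniformly over $y\in E$ with $\|y-z_n\|\le t_n^2$. This settles the case $z_n\in\overline E$.

Suppose that $z_n\notin\overline E$. For any $u$ and $m$, the triple $(x,t_nu,m)$ is eventually admissible. Hence
$$\limsup c(z_n)/t_n\le|u|/m+\|h-J_xu\|.$$
Letting $m\to\infty$ and then $J_xu\to h$ gives $c(z_n)=o(t_n)$. The triples chosen for $z_n$ therefore satisfy $|v_n|/m_n=o(t_n)$ and $\xi_n=x+t_nh+o(t_n)$.

If $|v_n|=o(t_n)$, then $y_n=x+t_nh+o(t_n)$, and (8) follows from (D) and Lemma 2(i). Otherwise we may suppose that $t_n=O(|v_n|)$, which forces $m_n\to\infty$. Lemma 2(iii) and (3) then give
$$\limsup t_n^{-1}\|b_n-\phi(x)-t_nL_xh\|\le2C(x)\|h-J_xu\|$$
for every $u$. This proves (8). □

For a fixed separable tangent space, the frame can be removed from the statement.

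COROLLARY 1. *Let $H_x=H$ be separable. A simultaneous extension exists if and only if* (D) *holds, $x\mapsto L_xh$ is of the first class for every $h\in H$, and* (W) *holds with* (4) *replaced by*
$$\sup_{y\in A_k,\ \|y-x\|\le1/C_k}\big\{\|\phi(y)-\phi(x)-tL_xh\|-C_k\|y-x-th\|\big\}\le o(t)\quad\text{for each }h\in H. \tag{9}$$
*If $H=B_1$ and $E$ is convex, then* (9) *may be omitted.*

PROOF. Use frame (a). By (3), the left side of (9), divided by $t$, is $2C_k$-Lipschitz in $h$. So (9) for a dense set of $h$ implies (9) uniformly on compact sets. It is therefore equivalent to (4).

If $h_1,\dots,h_N$ is an $\epsilon$-net for the image under $J$ of the unit ball, then on $A_k$
$$\|T_x-T_y\|\le\max_i\|(L_x-L_y)h_i\|+2C_k\epsilon.$$
Intersecting the closed sets in Definition 3, we obtain (F). Conversely, on each $A_k$ the map $x\mapsto L_xh$ is a uniform limit of maps $x\mapsto T_xv$. So (F) implies that it is of the first class.

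In the convex case, intersect the closed sets on which (3) holds with the sets (2). This gives a countable closed cover, each member of which, for some $j$, lies in $S_j(\phi)$ and has $\|L_x\|\le j$. Let $x,y$ belong to such a member, with $\|y-x\|\le1/(3j)$, and put $w=y-x-th$.

Let $a$ be the distance from $h$ to the cone generated by $E-x$, so that $\|w\|\ge ta$. Choose $g$ in this cone with $\|g-h\|\le a+\epsilon$. For small $t$ we have $x+tg\in E$, and uniformly in $y$
$$\|\phi(y)-\phi(x)-tL_xh\|\le j\|y-x-tg\|+jt\|g-h\|+o(t)\le3j\|w\|+2j\epsilon t+o(t).$$
Thus (9) holds with constant $3j$. □

### 2.3. Lipschitz and continuously differentiable extensions

As in GILL (1987, Theorem 4), call $\Phi$ *continuously compactly differentiable* at $x$, tangentially to $H_x$, if
$$t_n^{-1}\{\Phi(x_n+t_nh_n)-\Phi(x_n)\}\to L_xh\quad\text{whenever }x_n\to x,\ t_n\to0,\ h_n\to h\in H_x. \tag{10}$$

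THEOREM 2 (LIPSCHITZ EXTENSION). *Let $B_2=\mathbb R$, $A=E$ and $0<C<C'$. Suppose $\|L_x\|\le C$ for all $x$, and put*
$$\rho_x(t)=\sup\{R_C(x,y,v):y\in E,\ |v|\le t\}.$$

(a) *If* (F) *holds and $\rho_x(t)=o(t)$ for each $x$, there is a $C'$-Lipschitz simultaneous extension.*

(b) *Suppose $x\mapsto T_x$ is continuous and, for each $x\in E$, $\rho_y(t)/t\to0$ as $(y,t)\to(x,0)$. Then there is a $C'$-Lipschitz extension satisfying* (10) *at every $x\in E$.*

*Conversely, for a compact frame, the existence of a $C$-Lipschitz extension of either kind implies the corresponding hypotheses.*

REMARK 1. One cannot take $C'=C$. In $\mathbb R^2$ with the maximum norm, prescribe the values $0,1$ at $(0,0),(1,1)$, with derivatives $h\mapsto h_1$ and $h\mapsto h_2$ respectively. The hypotheses hold with $C=1$. But the values of any simultaneous extension at $(0,t)$ and $(1,1+t)$ differ by $1+t+o(t)$.

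PROOF. By scaling we may suppose that $C\ge1$. Both constructions are penalized versions of the formula of McSHANE (1934).

(a) Define admissible triples as before, with all $A_k=E$, all $C_k=C$, and the present $\rho_y$. Put
$$\Phi(z)=\inf\{b+2|v|/m+C'\|z-\xi\|:\ (y,v,m)\text{ admissible}\}.$$
For $x\in E$ we have $b\ge\phi(x)-C\|x-\xi\|-\rho_y(|v|)$. So the expression minimized is at least
$$\phi(x)-C\|z-x\|+|v|/m+(C'-C)\|z-\xi\|. \tag{11}$$
It follows that $\Phi$ is finite and $C'$-Lipschitz. Using the triple $(x,0,1)$, we also see that $\Phi(x)=\phi(x)$.

By the Lipschitz property it suffices to prove (8) for $z_n=x+t_nJ_xu$. The triples $(x,t_nu,m)$ give
$$\Phi(z_n)\le\phi(x)+t_nT_xu+o(t_n).$$
Choose triples which attain $\Phi(z_n)$ to within $t_n^2$. By (11), they satisfy the assumptions of Lemma 2. It remains to show that
$$b_n+|v_n|/m_n+C\|z_n-\xi_n\|\ge\phi(x)+t_nT_xu-o(t_n). \tag{12}$$

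After passing to a subsequence there are three cases.

- If $|v_n|=o(t_n)$, use Lemma 2(i) and $R_C(x,y_n,t_nu)\le o(t_n)$.
- If $t_n=O(|v_n|)$ and $m_n\to\infty$, use Lemma 2(iii).
- If $t_n=O(|v_n|)$ and $m_n$ is constant, then $|v_n|=O(t_n)$, and so $R_C(x,y_n,t_nu-v_n)\le o(t_n)$.

In the last case we obtain
$$\phi(y_n)+T_xv_n+C\|z_n-y_n-J_xv_n\|\ge\phi(x)+t_nT_xu-o(t_n).$$
By Lemma 2(ii), replacing $T_xv_n,J_xv_n$ by $T_{y_n}v_n,J_{y_n}v_n$ costs at most $|v_n|/m_n+o(t_n)$. This gives (12).

(b) Taking $v=0$ shows that $\phi$ is $C$-Lipschitz, and hence that $\rho_y(t)\le2Ct$. Put
$$\omega_y(s)=s+\sup_{t\le s}\rho_y(t)/t,\qquad \Omega_y(s)=\int_0^{2s}\omega_y(r)\,dr.$$
We use only two properties of this penalty, which vanishes at zero. First, $\Omega_y(s)\ge s^2+\rho_y(s)$. Second, its Lipschitz constant on $[0,s]$ tends to zero as $(y,s)\to(x,0)$. Define
$$\Phi(z)=\inf_{y\in E,\ v\in V}\{\phi(y)+T_yv+\Omega_y(|v|)+C'\|z-y-J_yv\|\}. \tag{13}$$
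The bound (11) holds with $|v|^2$ in place of $|v|/m$. So $\Phi$ is again a $C'$-Lipschitz extension.

Let $x_n\to x\in E$ and $t_n\to0$, and let $(y_n,v_n)$ attain $\Phi(x_n)$ to within $t_n^2$. The same bound gives $v_n\to0$ and $y_n\to x$. Using $(y_n,v_n+t_nu)$ in (13), we find
$$\Phi(x_n+t_nJ_xu)\le\Phi(x_n)+t_nT_xu+o(t_n).$$
Applying this to $x_n+t_nJ_xu$ and $-u$ gives the reverse inequality. The Lipschitz property now yields (10).

For the converse, a $C$-Lipschitz extension has $\|L_x\|\le C$ and satisfies (5), with $k=C$, for all $x,y,v$. Together with Theorem 1 this gives the hypotheses of (a).

Suppose it also satisfies (10). Let $y_n\to x$ in $E$ and $|v_n|\le1$. Along a subsequence, $J_xv_n$ and $J_{y_n}v_n$ tend to some $h\in H_x$. Then, for every sequence $t_n\to0$,
$$t_n^{-1}\{\Phi(y_n+t_nJ_{y_n}v_n)-\Phi(y_n)\}\to L_xh.$$
Choosing $t_n$ sufficiently small shows that $T_{y_n}v_n\to L_xh$. This proves continuity of $T$, and (5) then gives the condition on $\rho$. □

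REMARK 2 (MEASURABILITY). Suppose that $A$ and $\bigcup_xH_x$ are separable. Each infimum above is over functions $z\mapsto a+\text{const}\cdot\|z-\xi\|$, with $(a,\xi)$ ranging over a separable set. It can therefore be restricted to a fixed sequence. In Theorem 1, choose the first triple in this sequence whose cost is less than $2c(z)$. Then $\Phi(Z)$ is measurable whenever the distances $\|Z-\xi\|$ are, provided in the case of Theorem 1 that $Z\notin\overline E$.

Smoothness away from $E$ plays no part in the δ-method, but it completes the analogy with Whitney's theorem.

PROPOSITION 1. *Let $B_1$ be separable, $A=E$ closed and $H_x=B_1$. The extensions in Theorems 1 and 2*(a) *can be chosen compactly differentiable at every point of $B_1$. That in Theorem 2*(b) *can be chosen continuously compactly differentiable at every point. In Theorem 2 the Lipschitz constant can still be any $C'>C$.*

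PROOF. We use two standard smoothing devices; see HÁJEK & JOHANIS (2014). Let $d(z)=\operatorname{dist}(z,E)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

For Theorem 1, pass to an equivalent norm which is Gateaux differentiable off zero. Every separable Banach space has one (DEVILLE, GODEFROY & ZIZLER, 1993, Chapter II). Being Lipschitz, this norm is compactly differentiable off zero. Cover $B_1\setminus E$ by countably many open balls with centres $z_j\notin E$ and radii $r_j=\min\{d(z_j),1\}^2/4$. Put
$$g_j(z)=\chi(\|z-z_j\|/r_j),\qquad \pi_j=g_j\prod_{i<j}(1-g_i).$$
Off $E$, the $\pi_j$ form a locally finite, compactly differentiable partition of unity. Replace $\Phi(z)$ there by $\sum\pi_j(z)\Phi(z_j)$. Only points with $\|z_j-z\|\le2d(z)^2$ contribute, so (8) is preserved.

For Theorem 2, start from an extension $\Phi$ with constant less than $C'$. Let $(e_j)$ be dense in the unit ball and let $U_j$ be independent and uniform on $[-1,1]$. For Lipschitz $f$ put
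$$M_sf(z)=\mathbb E f\Big(z+s\sum_{j\ge1}2^{-j}U_je_j\Big).$$
The derivative of $M_sf$ along $e_j$ is an average of difference quotients of $f$ with fixed step, so it is continuous in $z$. Also, $M_s$ does not increase Lipschitz constants. Hence $M_sf$ is continuously compactly differentiable everywhere.

With $0<\epsilon<1/10$, $s_j=\epsilon16^{-j}$ and $\theta_j=\chi(4^jM_{s_j}d)$, put
$$\Psi=M_{s_0}\Phi+\sum_{j\ge0}\theta_j\,(M_{s_{j+1}}\Phi-M_{s_j}\Phi).$$
On $E$ all $\theta_j$ equal $1$, so $\Psi=\Phi$ there. For $z\notin E$, let $j\ge0$ be least with $4^jd(z)>3/4$. Then $s_j\le d(z)^2$, and near $z$
$$\Psi=(1-\theta_j)M_{s_j}\Phi+\theta_jM_{s_{j+1}}\Phi.$$
So $\Psi$ is continuously compactly differentiable off $E$. Moreover $\Psi(z)=\int\Phi(z+w)\lambda_z(dw)$, where $\lambda_z$ is a probability measure on $\{\|w\|\le d(z)^2\}$. This preserves (8). Finally,
$$\Psi(z')-\Psi(z)=\int\{\Phi(z'+w)-\Phi(z+w)\}\lambda_z(dw)+\sum_j\{\theta_j(z')-\theta_j(z)\}(M_{s_{j+1}}\Phi-M_{s_j}\Phi)(z').$$
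The $j$th summand is $O(\epsilon4^{-j}\|z'-z\|)$, and it vanishes when $d(z),d(z')\le4^{-j}/2$. Hence (10) is preserved on $E$, and $\Psi$ is $C'$-Lipschitz if $\epsilon$ is small. □

### 2.4. Two counterexamples

The first example satisfies every hypothesis of Theorem 1 except (4).

EXAMPLE 1. *Every infinite-dimensional Banach space contains a compact set $E$ carrying a Lipschitz real function $\phi$ with the following properties. It is differentiable along $E$ at every point, with $H_x=B_1$ and $L_x=0$. No extension of $\phi$ is compactly differentiable at every point of $E$, with any derivatives whatever.*

Choose unit vectors $e_1,e_2,\dots$ at mutual distances at least $1/2$, and let $t_n=10^{-n^2}$. For $\omega\in\{0,1\}^{\mathbb N}$ put $r_n=1+\omega_1+\dots+\omega_{n-1}$ and
$$a_n=\begin{cases}e_{r_n}&\text{if }\omega_n=0,\\ e_n/(2r_n)&\text{if }\omega_n=1,\end{cases}\qquad x(\omega)=\sum_nt_na_n,\qquad\phi(x(\omega))=\sum_n(-1)^nt_n\omega_n.$$
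Let $E$ be the set of all $x(\omega)$. If $\omega'$ first differs from $\omega$ at place $n$, then $x(\omega')-x(\omega)$ is within $3t_{n+1}$ of $\pm t_nd_n$, where
$$d_n=e_{r_n}-e_n/(2r_n),\qquad 1/2\le\|d_n\|\le3/2.$$
The values of $\phi$ differ by at most $2t_n$. So $E$ is compact, and $\phi$ is well defined and Lipschitz.

For fixed $\omega$, either $r_n$ is eventually constant or $r_n\to\infty$. In neither case has $(d_n)$ a convergent subsequence. The only limit direction possible in (1) is therefore $h=0$, and for this direction (1) follows from the Lipschitz property.

Let $\Phi$ be any extension. The quantities
$$z_n=\sum_{i<n}t_ia_i,\qquad\beta_n=t_n^{-1}\Big\{\Phi(z_n)-\sum_{i<n}(-1)^it_i\omega_i\Big\}$$
depend only on $\omega_1,\dots,\omega_{n-1}$. So we may define $\omega$ recursively, taking $\omega_n=1$ exactly when $|\beta_n-(-1)^n|\ge1/2$. At $x=x(\omega)$ we have
$$t_n^{-1}(z_n-x)=-a_n+o(1),\qquad t_n^{-1}\{\Phi(z_n)-\Phi(x)\}=\beta_n-(-1)^n\omega_n+o(1).$$
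If $\omega_n=1$ infinitely often, then along these $n$ the directions tend to zero while the difference quotients stay away from zero. Otherwise the directions converge, while the quotients are eventually within $1/2+o(1)$ of $(-1)^n$ and so do not converge. In both cases $\Phi$ is not compactly differentiable at $x$. □

In $C[0,1]$ we may take $e_i(u)=\sin(2^i\pi u)$ and translate $E$ by the uniform distribution function. Since $r_n\le n$ and $\sum t_n2^n\pi<1$, the set $E$ becomes a statistical model with positive $C^\infty$ densities.

The second example shows that (3) can fail on the most familiar domain of all.

EXAMPLE 2. *There is a real functional on the set of all distribution functions on $\mathbb R$ which is Fréchet differentiable along that set at every point, but has no extension to $D(\overline{\mathbb R})$ compactly differentiable at every distribution function.*

Enumerate the rationals in $(0,1)$ as $q_j$. Choose smooth functions $a_j$ supported in $(1,2)$, with $|a_j|\le2^{-j}$ and $\int|a_j'|\ge j$. Write $\theta=F(0)$ and $m=1-F(1)$. With $\chi$ as above, put
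$$\phi(F)=\sum_jw_j\int a_j\,dF,\qquad w_j=\frac{\chi(jm)\,m}{m+(\theta-q_j)^2},$$
where $w_j=0$ if $m=0$. Near a point with $m>0$, this is a smooth function of finitely many continuous linear functionals.

Now let $F\to F_*$, where $F_*(1)=1$. We have $|\int a_jdF|\le2^{-j}m$ and $m\le\|F-F_*\|$. By dominated convergence, the terms with $q_j\ne F_*(0)$ sum to $o(m)$. If $q_j=F_*(0)$, the $j$th term eventually differs from $\int a_j\,d(F-F_*)$ by at most $(\theta-q_j)^2$. So $\phi$ is Fréchet differentiable along its domain at $F_*$.

Let $F_\theta$ be the mixture, with weights $\theta$ and $1-\theta$, of the uniform distributions on $[-1,0]$ and $[0,1]$. Suppose an extension is compactly differentiable at every $F_\theta$. Its derivative at $F_{q_j}$ must equal $h\mapsto-\int ha_j'$ on the span of differences of distribution functions. That span contains all smooth functions supported in $(1,2)$, so the derivative has norm at least $j$. But (2) and Baire's theorem show that the norms of the derivatives are bounded on some interval of values of $\theta$. This is a contradiction. □

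## 3. The Wilcoxon integral

Give $D(\overline{\mathbb R})^2$ the maximum of the two supremum norms. Write $B(x,y)=\int_{(-\infty,\,\cdot\,]}x\,dy$, defined by partial integration if only $x$ has bounded variation. For a constant $K$, let
$$E=\Big\{(x,y):\int|dy|\le K\Big\},\qquad A=\Big\{(x,y)\in E:\int|dx|<\infty\Big\}.$$
GILL (1987, Lemma 3 and the remark after its proof) shows that $B:E\to D(\overline{\mathbb R})$ satisfies (D), with $H=D(\overline{\mathbb R})^2$ and
$$L_{(x,y)}(h,g)=B(x,g)+B(h,y).$$

THEOREM 3. (a) *The map $B$ has one extension from $E$ to $D(\overline{\mathbb R})^2$ which is compactly differentiable, in all directions, at every point of $A$.*

(b) *The functional $\int F\,dG$ on pairs of distribution functions has a Lipschitz extension to $D(\overline{\mathbb R})^2$ which is continuously compactly differentiable, in all directions, at every such pair.*

PROOF. Use frame (c) in each coordinate, with the maximum norm on pairs. We have
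$$\|B(x,y)\|\le\|x\|\,|y|,\qquad\|B(x,y)\|\le2|x|\,\|y\|.$$
Thus $\|T_a-T_{a'}\|\le3\|a-a'\|$, which gives (F). The sets $A_k=\{a\in A:|a|\le k\}$ are closed, and $\|L_a\|\le3k$ on $A_k$.

Let $a=(x,y)$ and $a'=(x',y')$ belong to $A_k$. Let $v=(h,g)$ have $|v|\le k$, and put $w=(w_1,w_2)=a'-a-v$. By bilinearity,
$$B(a')-B(a)-L_av=L_aw+B(w_1,y'-y)+B(h,w_2)+B(h,g).$$
The right side has norm at most $7k\|w\|+|v|^2$. Hence $R_{7k}(a,a',v)\le|v|^2$, and Theorem 1 gives (a).

Pairs of distribution functions have $|a|\le2$. So the same estimates verify the hypotheses of Theorem 2(b) with $C=14$. □

Gill points out that the integral itself is not continuously differentiable in the supremum norm. Part (b) shows that this defect belongs to the natural extension of the Wilcoxon statistic, and can be removed by choosing another. The new extension does not agree with the integral on all pairs of bounded variation.

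## 4. Efficient estimators as von Mises functionals

We now let $E$ be a model and prescribe the influence curve. We use the tangential δ-method, and its bootstrap version, in the form given by VAN DER VAART & WELLNER (1996, Theorems 3.9.4 and 3.9.11). If the empirical process converges to a tight limit lying in the tangent space, the plug-in estimator is asymptotically normal and the ordinary bootstrap is consistent in probability. If the derivative is continuous on the whole space, the estimator is also asymptotically equivalent to its linearization.

### 4.1. Adaptive estimation of a centre of symmetry

The adaptive estimators of STONE (1975) and BERAN (1978) smooth the data by an amount which depends on $n$. We show that one differentiable functional can adapt as well.

Let $E$ be the set of continuous symmetric distribution functions, and let $\phi(F)$ be the centre of $F$. Let $A$ consist of those with a positive, locally absolutely continuous density $f$ whose score $s=-f'/f$ has a version of bounded variation. Put $I=\int s^2f$. The restriction on the variation comes from the supremum norm, since without it $h\mapsto\int s\,dh$ is unbounded.

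THEOREM 4. *There is a functional $\Phi:D(\overline{\mathbb R})\to\mathbb R$, equal to the centre of symmetry on $E$, which is compactly differentiable tangentially to $C_0(\mathbb R)$ at every $F\in A$, with derivative*
$$L_Fh=-I^{-1}\int h\,ds.$$
*For i.i.d. observations from any $F\in A$, $\Phi(F_n)$ is a random variable,*
$$\Phi(F_n)=\phi(F)+\frac1n\sum_{i=1}^n\frac{s(X_i)}I+o_P(n^{-1/2}),$$
*and the ordinary bootstrap is consistent in probability.*

PROOF. We check the conditions of Corollary 1. Let $A_k$ be the part of $A$ on which
$$\int|ds|\le k,\qquad f(\phi(F))\ge1/k,\qquad I\ge1/k,$$
using the right-continuous version of $s$. The score is odd about the centre, so on $A_k$ we have $|s|\le k$ and hence $f(y)\ge f(x)e^{-k|y-x|}$. It follows that $f\le k$ and $|f'|\le k^2$. Also $\|L_F\|\le k^2$.

Let $F_i\in A_k$ tend to $F\in A$. The densities, being uniformly Lipschitz, converge uniformly, and the centres converge. By Helly's selection theorem, each subsequence of the scores $s_i$ has a further subsequence converging pointwise to a function of variation at most $k$. This function equals $s$ almost everywhere, because
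$$\int_a^bs_i=\log f_i(a)-\log f_i(b).$$
Bounded convergence and Scheffé's theorem give $I_i\to I$. Also $\int h\,ds_i\to\int h\,ds$, first for smooth $h$ of compact support and then for all $h\in C_0(\mathbb R)$. So $A_k$ is relatively closed, and $F\mapsto L_Fh$ is continuous on it. This gives the first class condition and (3).

Next fix $F\in A_k$, with centre $0$ say, and let $G\in E$ have centre $\Delta$. Put $D=G-F$ and $c=ke^k$. Then
$$\|D\|\ge|F(\Delta)-\tfrac12|\ge\min(|\Delta|,1)/c.$$
Hence $|\Delta|\le c\|D\|<1$ whenever $\|D\|<1/c$. The two symmetries give
$$D(x)+D(2\Delta-x)=F(-x)-F(2\Delta-x)=-2\Delta f(x)+r(x),\qquad\|r\|\le2k^2\Delta^2.$$
Write $D=th+w$ and apply $L_F$. This functional is invariant under reflection and satisfies $L_Ff=-1$. We obtain
$$|\Delta-tL_Fh|\le k^2\Big\{\|w\|+\frac t2\|h(\cdot+2\Delta)-h\|+k^2\Delta^2\Big\}. \tag{14}$$

If $w=o(t)$, then $\Delta=O(t)$ and the right side is $o(t)$. This proves (D).

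For (9), suppose that $\|D\|<1/c$. When $\|w\|\le t\|h\|$, the last two terms in braces are uniformly $o(t)$. When $\|w\|>t\|h\|$, their sum is at most $(1+2ck^2)\|w\|$. So (9) holds with $C_k=2k^2(1+ck^2)$, and $\Phi$ exists.

Every member of $\overline E$ is continuous, so $F_n\notin\overline E$ and Remark 2 applies. The formula for $L_F$ is continuous on all of $D(\overline{\mathbb R})$, and $L_F(1_{[x,\infty]}-F)=s(x-)/I$. The δ-method and its bootstrap version complete the proof. □

REMARK 3. No Fréchet extension theorem could give this result. At the double exponential distribution we have $L_Fh=-2h(0)$. Let $G$ equal $F(\cdot-\Delta)$ outside $[-\Delta,3\Delta]$, equal $1/2$ on $[0,2\Delta]$, and be linear in between. Then $\|G-F\|=O(\Delta)$ and $\phi(G)=\Delta$, but $L_F(G-F)=0$.

### 4.2. Parameters with a quadratic remainder

On an arbitrary sample space, let $\mu$ be a probability measure with $L^2(\mu)$ separable. Let $\mathcal F$ be a pointwise measurable class of functions bounded by $1$, which is Donsker under each member of a model $E$. We regard $E$ as a subset of $\ell^\infty(\mathcal F)$, and write $p,q$ for the $\mu$-densities of $P,Q\in E$. Take the frame $V=L^2(\mu)$, $(Jv)(f)=\int fv\,d\mu$.

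THEOREM 5. *Suppose that, for some constant $K$, each $P\in E$ has a density $p\in K\mathcal F$ and an associated function $\ell_P\in K\mathcal F$. Suppose that $p\mapsto\ell_P$ is continuous in $L^2(\mu)$, and that the real parameter $\phi$ satisfies*
$$|\phi(Q)-\phi(P)-(Q-P)\ell_P|\le K\int(q-p)^2d\mu\quad\text{for all }P,Q\in E.$$
*Then, with $C'=4K^2+K+1$,*
$$\Phi(z)=\inf_{Q\in E,\ v\in L^2(\mu)}\Big\{\phi(Q)+\int\ell_Qv\,d\mu+(K+1)\int v^2d\mu+C'\|z-Q-Jv\|\Big\}$$
*is a $C'$-Lipschitz extension of $\phi$. It is continuously compactly differentiable at every $P\in E$, tangentially to $\overline{JV}$, and*
$$\Phi(P_n)=\phi(P)+(P_n-P)\ell_P+o_P(n^{-1/2}).$$

PROOF. Put $L_Ph=Kh(\ell_P/K)$ and $w=Q-P-Jv$. Evaluating $w$ at $q/K$ and $p/K$ gives
$$|q-p|^2\le2K\|w\|+|v|\,|q-p|,$$
and hence $|q-p|^2\le4K\|w\|+|v|^2$.

With $v=0$, this shows that $P\mapsto p$ is continuous, and therefore that $P\mapsto T_P$ is. In general it shows that $R_{C'-1}(P,Q,v)\le K|v|^2$. So the proof of Theorem 2(b) applies with $\Omega_y(s)=(K+1)s^2$.

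The tight Gaussian limit of the empirical process is concentrated on the closure of its Cameron–Martin space. That space consists of the maps $f\mapsto\int fg\,dP$ with $g\in L^2(P)$ and $Pg=0$. Since $p$ is bounded, these maps lie in $JV$. Remark 2 and the δ-method finish the proof. □

When $\ell_P-P\ell_P$ is the efficient influence curve, $\Phi(P_n)$ is efficient. It also obeys the deterministic bound
$$|\Phi(z)-\phi(P)|\le C'\|z-P\|,$$
a robustness property of the kind DONOHO & LIU (1988) obtained for minimum distance functionals.

For instance, the theorem applies to $\int p^2$, with $\ell_P=2p$, over densities on $[0,1]$ with a fixed bound on their variation. Here $\mathcal F$ is the unit ball of the right-continuous functions of bounded variation, and the distance between distributions is equivalent to the Kolmogorov distance. Efficient estimators of $\int p^2$ are well known (BICKEL & RITOV, 1988). On this model the theorem supplies one which is a single functional of the empirical distribution, Lipschitz in the Kolmogorov distance.

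## References

1. V. Aversa, M. Laczkovich & D. Preiss (1985), Extension of differentiable functions, *Comment. Math. Univ. Carolin.* **26**, 597–609.
2. D. Azagra, E. Le Gruyer & C. Mudarra (2018), Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* **274**, 3003–3032.
3. R. Beran (1978), An efficient and robust adaptive estimator of location, *Ann. Statist.* **6**, 292–313.
4. P. J. Bickel & Y. Ritov (1988), Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhyā Ser. A* **50**, 381–393.
5. R. Deville, G. Godefroy & V. Zizler (1993), *Smoothness and renormings in Banach spaces*, Longman, Harlow.
6. D. L. Donoho & R. C. Liu (1988), The "automatic" robustness of minimum distance functionals, *Ann. Statist.* **16**, 552–586.
7. R. D. Gill (1987), *Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part I)*, Report MS-R8709, Centrum voor Wiskunde en Informatica, Amsterdam; also *Scand. J. Statist.* **16** (1989), 97–128.
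8. P. Hájek & M. Johanis (2014), *Smooth analysis in Banach spaces*, De Gruyter, Berlin.
9. M. Jiménez-Sevilla & L. Sánchez-González (2013), On smooth extensions of vector-valued functions defined on closed subsets of Banach spaces, *Math. Ann.* **355**, 1201–1219.
10. M. Koc & J. Kolář (2017), Extensions of vector-valued functions with preservation of derivatives, *J. Math. Anal. Appl.* **449**, 343–367; arXiv:1602.05750.
11. P.-Y. Lee, W.-K. Tang & D. Zhao (2001), An equivalent definition of functions of the first Baire class, *Proc. Amer. Math. Soc.* **129**, 2273–2275.
12. E. J. McShane (1934), Extension of range of functions, *Bull. Amer. Math. Soc.* **40**, 837–842.
13. C. J. Stone (1975), Adaptive maximum likelihood estimators of a location parameter, *Ann. Statist.* **3**, 267–284.
14. A. W. van der Vaart & J. A. Wellner (1996), *Weak convergence and empirical processes*, Springer, New York.
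15. H. Whitney (1934), Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* **36**, 63–89.
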